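\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{IV Regressions without Exclusion or Nonlinear Relevance}
\author{Claude}
\date{Autonomous unpublished manuscript}

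\begin{document}
\maketitle

\begin{abstract}
Gao and Wang (2023) identify an endogenous regression with no excluded
instrument when the exogenous variables enter the outcome equation linearly and
the first stage nonlinearly. We extend their theorem by showing that
discreteness of the endogenous regressor is a second source of identification.
For a binary or integer-valued regressor, the direct effect may be arbitrary,
the first stage may be linear, and no selection model is needed. Beyond mean
independence, we require that the conditional characteristic function of the
error have no zeros and that its phase vary by a bounded amount with the
exogenous variables. Under a regularity condition, our rank condition is
necessary as well as sufficient. With independent errors, we obtain an
estimator that is $\sqrt n$-normal when the first stage is not additive in the
error and the exogenous variables.

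\medskip
\noindent\textbf{Keywords}: endogeneity, exclusion restriction, included
instrument, discrete treatment, characteristic function, partially linear model
\end{abstract}

\section{Introduction}

A variable that shifts an endogenous regressor often affects the outcome
directly too. To use it as an instrumental variable (IV), one has to separate
the two channels. \citet[Theorem 1]{GW} separate them by functional form. In the
model
\[
Y=\alpha_0+Z'\beta_0+X'\g_0+\e,\qquad \E[\e\mid Z]=0,
\]
they identify the coefficients whenever $1$, $Z$ and $p_0(Z):=\E[X\mid Z]$ are
linearly independent. This requires a linear direct effect, a nonlinear first
stage, and at least three values of $Z$. All curvature in $\E[Y\mid Z]$ is then
attributed to $X$.

This paper shows that the three requirements can be dropped when $X$ is binary
or integer-valued, in exchange for a restriction on the shape of the error
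distribution. This case includes both the leading example of \citet{GW}, a
treatment indicator, and their application, years of schooling.

The idea is easiest to see in the model
\[
Y=g_0(Z)+\g_0X+\e,\qquad X\in\{0,1\},\qquad 0<p_0(Z)<1,
\]
where $g_0$ is unknown. Suppose for now that $\e$ is independent of $Z$ and that
its characteristic function $\varphi$ has no zeros, as with normal, logistic or
Student errors. The dependence of $X$ on $(\e,Z)$ is unrestricted. Mean
independence cannot distinguish $\g_0$ from $\g_0-c$, because $g_0$ absorbs
$cp_0$. The error implied by the wrong coefficient is
$\tilde\e=\e+c(X-p_0(Z))$. At the frequency $t=2\pi/c$, however,
$e^{itcX}=1$, so the endogenous variable drops out:
\begin{equation}\label{eq:key}
\E[e^{it\tilde\e}\mid Z]=e^{-2\pi ip_0(Z)}\,\varphi(2\pi/c).
\end{equation}
The right side varies with $Z$ whenever $p_0$ does. Hence $\tilde\e$ is not
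independent of $Z$, and each wrong coefficient is refuted at its own frequency.
Ordinary relevance suffices, even if $Z$ is a single dummy.

Independence is much more than this argument needs. Equation \eqref{eq:key}
describes a rotation of the characteristic function, and multiples of $2\pi/c$
amplify the rotation. It is therefore enough to bound how much the phase of
$\E[e^{it\e}\mid Z]$ moves with $Z$, and to do so only on a subpopulation
$\{Z\in S\}$. The bound allows arbitrary heteroskedasticity of, say, normal or
Student errors. It also allows any share of the population below one third to
receive an extra mean-zero shock whose distribution depends on $Z$ in any way.
Although the bound is an inequality, it gives point identification.

Our main result, Theorem \ref{thm:id}, covers any vector $X$, any linear space
of direct effects, any $S$, and any phase tolerance below half of the circle. It
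gives a condition on the distribution of $(X,Z)$ that guarantees identification:
each nonzero linear combination of $X$ must have a first stage outside the space
of direct effects, or be \emph{lattice relevant} in a sense defined below. With
$S$ empty and linear direct effects, this is the identification theorem of
\citet{GW}. The theorem also has a converse. For every regular first stage that
violates the condition, we construct two admissible structures that generate the
same data. In this class of models, nonlinearity and discreteness are thus the
only two features of the first stage that guarantee identification.

We propose two estimators. The first assumes independence and needs only the
$o_p(n^{-1/4})$ first-step rate that \citet{GW} also use. It is $\sqrt n$-normal
when $\E[X\mid\e,Z]$ is not additive in $\e$ and $Z$. For binary $X$ its rate is
otherwise $n^{-1/4}$ or $n^{-1/6}$, and these rates cannot be improved in
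general. The second estimator applies when $S$ is finite, and is consistent under
the phase bound alone.

The closest earlier results are those based on first-stage nonlinearity. Besides
\citet{GW}, they include \citet{Tsyawo}, who builds on the linear completeness
condition of \citet{Esc}, and \citet{Pan} on marginal treatment effects.
\citet{Guo} let the direct effect lie in the span of a chosen basis, and require
the first stage to lie outside that span. This is the first half of our rank
condition, and it has no force when the direct effect is unrestricted.

A second literature restricts the dependence between $X$ and $\e$. It does so
through covariances or correlations \citep{KV,Lew12,Lew18,TSW}, independent
latent components \citep{LSZ}, control functions \citep{DHS,TZ}, jointly
symmetric errors \citep{CZ}, or multiplicative selection \citep{Liu}.
\citet{BB} use an additional variable that is excluded but endogenous. We use no
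such variable and restrict only the distribution of $\e$ given $Z$.
\citet{Poirier}, \citet{Loh} and \citet{SHPP} study what full independence adds
to moment restrictions. The last paper gives a necessary and sufficient
condition for identification, which involves the unobserved error. Ours involves
only $(X,Z)$.

Two ingredients come from other fields. \citet{DH} use the phase of a
characteristic function to remove symmetric noise in deconvolution. The role of
the frequencies $2\pi k/c$ is classical in the theory of quantization
\citep{Sch}. We are not aware of an earlier use of either idea to replace an
exclusion restriction.

Section \ref{sec:id} presents the identification results, and Section
\ref{sec:disc} compares them with other approaches. Section \ref{sec:est} treats
estimation. Section \ref{sec:ext} gives a nonparametric extension, and Section
\ref{sec:con} concludes. Proofs are in the Appendix.

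\section{Endogenous Regression with an Unknown Direct Effect}\label{sec:id}

\subsection{Model and Identification}

Let $Y\in\R$ and $X\in\R^{d_x}$ be integrable, let $Z\in\R^{d_z}$, and consider
\begin{equation}\label{eq:model}
Y=g_0(Z)+X'\g_0+\e,\qquad g_0\in\cG.
\end{equation}
Here $\cG$ is a given linear subspace of $L^1(P_Z)$, which may be the whole
space. Write
\[
h_0(Z):=\E[Y\mid Z],\qquad p_0(Z):=\E[X\mid Z],\qquad U:=X-p_0(Z),
\]
and, for $t\in\R$ and $c\in\R^{d_x}$,
\[
\varphi(t,Z):=\E[e^{it\e}\mid Z],\qquad \chi_c(t,Z):=\E[e^{itc'U}\mid Z].
\]
The \emph{phase} of a complex number $a\neq0$ is $a/|a|$. An \emph{arc of size}
$\tau$ is a set $\{we^{i\theta}:|\theta|\le\pi\tau\}$ with $|w|=1$, so it covers
a fraction $\tau$ of the unit circle. Fix a Borel set $S\subseteq\R^{d_z}$,
possibly empty, and a tolerance $\tau\in[0,1/2)$.

\begin{assumption}[Mean Independence]\label{a:mean}
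$\E[\e\mid Z]=0$ almost surely.
\end{assumption}

\begin{assumption}[Phase Bound]\label{a:phase}
For each $t\in\R$ there is an arc $A_t$ of size $\tau$ such that, almost surely
on $\{Z\in S\}$, $\varphi(t,Z)$ is nonzero and has its phase in $A_t$.
\end{assumption}

The arcs are unknown. Assumption \ref{a:phase} is vacuous when $S$ is empty, and
Section \ref{sec:phase} gives primitive conditions for it. We call
$(g,\g)\in\cG\times\R^{d_x}$ \emph{compatible} with a distribution of $(Y,X,Z)$
if $Y-g(Z)-X'\g$ satisfies Assumptions \ref{a:mean} and \ref{a:phase} under that
distribution.

\begin{defn}[Lattice Relevance]\label{d:lat}
The variable $c'X$ is \emph{lattice relevant} if, for some $t$, no arc of size
$2\tau$ contains $\chi_c(t,Z)$ almost surely on the event
$\{Z\in S,\ |\chi_c(t,Z)|=1\}$.
\end{defn}

For $t\ne0$, the equality $|\chi_c(t,z)|=1$ says that, given $Z=z$, the variable
$c'X$ lies on a grid with spacing $2\pi/|t|$. The value $\chi_c(t,z)$ then
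records where the conditional mean sits between two grid points. Lattice
relevance asks that $Z$ move this position.

\begin{assumption}[Generalized Rank Condition]\label{a:rank}
For every $c\neq0$, either $c'p_0\notin\cG$ or $c'X$ is lattice relevant.
\end{assumption}

The next condition is used only for the converse.

\begin{condition}[Regular First Stage in Direction $c$]\label{c:reg}
The moment $\E[(c'U)^6\mid Z=z]$ is bounded on $S$. Up to a null set, $S$ is a
disjoint union of Borel sets $S_0,\dots,S_J$ such that $c'U=0$ on $\{Z\in S_0\}$
and the following holds for each $j\ge1$. There is a set $L_j=\lambda_j\Z$ with
$\lambda_j\ge0$, and for every $T$ there is $\kappa_T>0$, such that for all
$z\in S_j$,
\[
|\chi_c(t,z)|=1\ \text{ for }t\in L_j,\qquad
1-|\chi_c(t,z)|^2\ge\kappa_T\dist(t,L_j)^2\ \text{ for }|t|\le T.
\]
\end{condition}

When $S$ is finite, Condition \ref{c:reg} asks only for six moments. Indeed, a
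nondegenerate characteristic function $\chi$ has modulus one exactly on some
$\lambda\Z$, its modulus is invariant under shifts by that set, and
$(1-|\chi(t)|^2)/t^2$ tends to the variance as $t\to0$. For general $S$, the
condition holds if $X$ is binary and $p_0$ is bounded away from $0$ and $1$,
since then $1-|\chi_c|^2=4p_0(1-p_0)\sin^2(tc/2)$. It also holds, with
$L_1=\{0\}$, if $c'U=\sigma(Z)u$, where $\sigma$ and $1/\sigma$ are bounded and
$u$ is independent of $Z$ with a density and six moments.

\begin{thm}[Identification by Nonlinearity or Discreteness]\label{thm:id}
Fix $\cG$, $S$, $\tau$ and the distribution of $(X,Z)$.
\begin{enumerate}
\item[(a)] Under Assumptions \ref{a:mean}--\ref{a:rank}, $(g_0,\g_0)$ is the only
compatible pair. Thus $\g_0$ and $g_0=h_0-p_0'\g_0$ are identified.
\item[(b)] Suppose that Assumption \ref{a:rank} fails at some $c\ne0$ that
satisfies Condition \ref{c:reg}. Then for every
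$(g_0,\g_0)\in\cG\times\R^{d_x}$ there is a distribution of $(Y,X,Z)$, with the
given marginal for $(X,Z)$, with which both $(g_0,\g_0)$ and
$(g_0+c'p_0,\g_0-c)$ are compatible. If $\tau=0$, both errors can be taken
independent of $Z$ conditionally on $Z\in S$.
\end{enumerate}
\end{thm}

Suppose that $S$ is empty, $\cG$ consists of the affine functions, and $(1,Z')$
is not multicollinear. Then the model is that of \citet{GW}, and Assumption
\ref{a:rank} is their no-multicollinearity assumption. For any $S$, their
assumption implies ours.

\subsection{An Alternative Perspective}

Identification can also be posed as a coupling problem. It fails exactly when,
for some $c\ne0$ with $c'p_0\in\cG$, both $\e$ and $\tilde\e=\e+V$ are admissible
errors, where $V=c'U$. The conditional distribution of $V$ is given, but its
dependence with $\e$ is free.

Fix $z$, and give $\e$ the conditional density $f_1(x+V)+f_2(x)$, where
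$f_1,f_2\ge0$ have Fourier transforms $F_1,F_2$. The characteristic functions of
$\e$ and $\tilde\e$ are then
\begin{equation}\label{eq:sys}
F_1\overline{\chi_c}+F_2\qquad\text{and}\qquad F_1+F_2\chi_c .
\end{equation}
This is a linear system in $(F_1,F_2)$ with determinant $|\chi_c|^2-1$, so it is
singular precisely at the lattice frequencies. Part (a) of the theorem uses the
obstruction at those frequencies. Part (b) shows that there is no other. The work
lies in solving \eqref{eq:sys} smoothly across the singular points, with
$f_1,f_2\ge0$ and with no zeros in either characteristic function.

\subsection{Discussion about Assumption \ref{a:rank}}

For an integer-valued regressor, lattice relevance reduces to ordinary relevance
modulo one.

\begin{lem}\label{l:int}
Let $X$ be scalar and integer-valued, with $P(Z\in S)>0$. Let $\mathcal P$ be the
support of $e^{2\pi ip_0(Z)}$ given $Z\in S$. Then $cX$ is lattice relevant for
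all $c\ne0$ if either
\begin{enumerate}
\item[(a)] $\mathcal P$ has at least two points and $\tau<1/6$; or
\item[(b)] $\mathcal P$ is infinite and $\tau<1/2$.
\end{enumerate}
\end{lem}

\begin{cor}[Unrestricted Direct Effect]\label{cor:int}
In either case of Lemma \ref{l:int}, Assumptions \ref{a:mean} and \ref{a:phase}
identify $(g_0,\g_0)$ with $\cG=L^1(P_Z)$.
\end{cor}

The tolerance $1/6$ does not shrink as the first stage becomes weaker, and it is
sharp. To see this, let $X$ and $Z$ be binary, with $S=\{0,1\}$, $p_0(0)=1/3$ and
$p_0(1)=2/3$. Whenever $|\chi_c|=1$, the two values of $\chi_c$ are cube roots of
unity, and so they lie in an arc of size $1/3$. By Theorem \ref{thm:id}(b),
identification can fail at $\tau=1/6$, even with a linear direct effect.

If instead $X$ has a density given $Z$, then no $c'X$ is lattice relevant. For
such regressors, under Condition \ref{c:reg}, the rank condition of \citet{GW}
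remains necessary for a guarantee of identification even when $\e$ is assumed to
be fully independent of $Z$.

\subsection{Discussion about Assumption \ref{a:phase}}\label{sec:phase}

\begin{example}[Errors with Bounded Phase Variation]\label{ex:err}
Let $\e=\eta_1+\eta_2+B\eta_3$, where the four variables are independent given
$Z$ and each $\eta_j$ has conditional mean zero. Suppose that:
\begin{itemize}
\item $\eta_1$ is independent of $Z$, and its characteristic function has no
zeros;
\item $\eta_2$ is symmetric given $Z$, and its conditional characteristic
function has no zeros, hence is positive;
\item $B\in\{0,1\}$ and $\delta(Z):=P(B=1\mid Z)\le\delta<1/2$.
\end{itemize}
For instance, $\eta_2$ may be Student with scale and degrees of freedom depending
on $Z$. Nothing further is assumed about $\eta_3$. The conditional characteristic
function of $B\eta_3$ lies in the disc with center $1-\delta(Z)$ and radius
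$\delta(Z)$. Thus Assumption \ref{a:phase} holds with
\[
\tau=\frac1\pi\arcsin\frac{\delta}{1-\delta}.
\]
Lemma \ref{l:int}(a) allows any $\delta<1/3$, and Lemma \ref{l:int}(b) allows any
$\delta<1/2$. All conditional moments of $\e$ beyond the first may vary with $Z$.
\end{example}

The absence of zeros cannot simply be dropped. The next result shows exactly
which zeros are harmful, for independent unimodal errors.

\begin{thm}[The Exceptional Error Distributions]\label{thm:zero}
Fix a distribution of $(X,Z)$ such that $X$ is binary and $p_0(Z)$ has infinite
support. Let $f$ be a unimodal density with mean zero and characteristic function
$\varphi$, and let $c\ne0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some joint distribution of $(\e,X,Z)$ with these marginals, both
$\e$ and $\e+cU$ are independent of $Z$.
\item[(b)] $\varphi(2\pi k/c)=0$ for every integer $k\ne0$.
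\item[(c)] $f$ is the density of $\eta+cW$ for some $\eta$, with $W$ uniform on
$[0,1]$ and independent of $\eta$.
\end{enumerate}
\end{thm}

In this setting, independence identifies $\g_0$ under every selection mechanism
if and only if the error has no uniform component.

\section{Discussion}\label{sec:disc}

\subsection{Comparison: Identification through Nonlinear Relevance}

When $P(Z\in S)>0$, Assumption \ref{a:phase} is a restriction that \citet{GW} do
not impose. Some restriction of this kind is unavoidable: Theorem \ref{thm:id}(b)
with $S$ empty shows that mean independence cannot deliver more than the
condition $c'p_0\notin\cG$. The restriction holds with $\tau=0$ in all three of
their simulation designs, where the error is normal and independent of $Z$. In
their two designs with binary $X$, Corollary \ref{cor:int} shows that $\g_0$
stays identified if $\alpha_0+Z'\beta_0$ is replaced by an unknown function.

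The two approaches also differ on testing an exclusion restriction. With a single
binary $Z$, every first stage is linear, and the nonlinearity approach says
nothing about the direct effect. Corollary \ref{cor:int} identifies
$g_0(1)-g_0(0)$.

\subsection{Comparison: Selection Models and Heteroskedasticity}

\begin{example}[Treatment with Selection]\label{ex:sel}
Let $X=\ind\{m(Z)\ge u\}$, where $m(Z)$ is nonconstant. Let $(\e,u)$ be standard
bivariate normal with correlation $\rho\in(-1,1)$, independent of $Z$.
\end{example}

The correction of \citet{Heck} identifies $\g_0$ here by using the threshold rule
and joint normality. Corollary \ref{cor:int} uses neither. Approaches in the
style of \citet{Lew12} rely on $\operatorname{Cov}(\e,U\mid Z)$ being unrelated to
$Z$. In the example this covariance is $-\rho\,\Phi'(m(Z))$, which generally
varies with $Z$. Our assumptions leave it unrestricted.

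\section{Estimation and Inference}\label{sec:est}

In this section $X$ is scalar, $g_0$ is unrestricted, and we observe a random
sample $(Y_j,X_j,Z_j)_{j=1}^n$. Sample averages are denoted by $\Pn$, and $\g_0$
is an interior point of a compact interval $\Gamma$. Put
\[
\e(\g):=Y-h_0(Z)-\g U=\e-(\g-\g_0)U .
\]

\subsection{Semiparametric Estimator $\hat\g$}

\begin{assumption}[Independent Errors]\label{a:ind}
(a) The error $\e$ is independent of $Z$, with mean zero and finite variance, and
$\E[|U|^q\mid Z]$ is bounded for each $q$. (b) No $\g\ne\g_0$ in $\Gamma$ makes
$\e(\g)$ independent of $Z$.
\end{assumption}

By \eqref{eq:key}, part (b) holds if $X$ is integer-valued, $p_0(Z)$ is not
constant modulo one, and the characteristic function of $\e$ has no zeros.

Split the sample into two halves. For each $j$, let $\hat h_j$ and $\hat p_j$ be
the fitted values at $Z_j$ from regressions of $Y$ and $X$ on $Z$ computed on the
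other half.

\begin{assumption}[First-Step Rate]\label{a:rate}
The estimators of $h_0$ and $p_0$ from each half have $L^2(P_Z)$ error
$o_p(n^{-1/4})$.
\end{assumption}

Let $\nu$ be the standard normal distribution of $(t,s)\in\R\times\R^{d_z}$. For
complex functions of $(t,s)$, write
$\langle a,b\rangle=\operatorname{Re}\int a\bar b\,d\nu$, with norm
$\norm{\cdot}$. Define
\begin{gather*}
\hat U_j:=X_j-\hat p_j,\qquad \hat\e_j(\g):=Y_j-\hat h_j-\g\hat U_j,\\
\hat\varphi_\g(t):=\Pn e^{it\hat\e(\g)},\qquad
\hat D_j(s):=e^{is'Z_j}-\Pn e^{is'Z},
\end{gather*}
and set
\[
\hat G(\g):=\Pn\Big[\big(e^{it\hat\e(\g)}-it\hat\varphi_\g(t)\hat\e(\g)\big)
\hat D(s)\Big],\qquad
\hat\g\in\arg\min_{\g\in\Gamma}\norm{\hat G(\g)} .
\]
Without its second term, $\norm{\hat G}^2$ is the kernel independence criterion
minimized by \citet{SHPP}, applied to residuals of the type in \citet{Rob}. The
second term removes the first-order effect of estimating $h_0$ and $p_0$,
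following the principle of orthogonal moments with cross-fitting \citep{DML}.

Let $r$ be the smallest positive integer such that $\E[U^r\mid\e,Z]$ is not a
function of $\e$ alone. Thus $r=1$ unless $\E[X\mid\e,Z]$ is additive in $\e$ and
$Z$. With $\varphi(t)=\E e^{it\e}$ and $D(s)=e^{is'Z}-\E e^{is'Z}$, put
\[
G_r:=\frac{(-it)^r}{r!}\E[U^re^{it\e}D(s)],\qquad
\xi:=\big(e^{it\e}-\varphi(t)-it\varphi(t)\e\big)D(s).
\]
Let $\hat G_1$ and $\hat\xi_j$ be their sample versions, built from $\hat U_j$,
$\hat\e_j(\hat\g)$, $\hat\varphi_{\hat\g}$ and $\hat D_j$.

\begin{thm}[Rate and Asymptotic Normality]\label{thm:an}
Let Assumptions \ref{a:ind} and \ref{a:rate} hold, with $r<\infty$. Then
$\hat\g-\g_0=O_p(n^{-1/(2r)})$. If $r=1$, then
\[
\sqrt n(\hat\g-\g_0)\dto\mathcal N(0,V_0),\qquad
V_0:=\frac{\E\langle G_1,\xi\rangle^2}{\norm{G_1}^4},
\]
and $\hat V:=\Pn\langle\hat G_1,\hat\xi\rangle^2/\norm{\hat G_1}^4\pto V_0$.
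Moreover, $V_0>0$ if $\e$ has no atoms.
\end{thm}

In Example \ref{ex:sel},
$\E[U\mid\e,Z]=\Phi\big((m(Z)-\rho\e)/\sqrt{1-\rho^2}\big)-p_0(Z)$, which tends
to $-p_0(Z)$ as $\rho\e\to\infty$. So $r=1$ whenever $\rho\ne0$, that is, whenever
the treatment is endogenous.

For binary $X$ with nonconstant $p_0(Z)\in(0,1)$, we always have $r\le3$.
Otherwise $\E[U^2\mid Z]=p_0(1-p_0)$ and $\E[U^3\mid Z]=p_0(1-p_0)(1-2p_0)$ would
both be constant. The slower rates for $r=2$ and $r=3$ are inherent in the
problem.

\begin{thm}[Lower Bound]\label{thm:lb}
Under $P_0$, let $X$ be binary with nonconstant $p_0(Z)\in(0,1)$, and let
$\e\sim\mathcal N(0,1)$ be independent of $(X,Z)$, so that $r\in\{2,3\}$. For all
large $n$ there is a distribution $Q_n$ that satisfies Assumption \ref{a:ind},
with normal errors and coefficient $\g_0+n^{-1/(2r)}$, such that no estimator has
error $o_p(n^{-1/(2r)})$ under both $P_0$ and $Q_n$.
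\end{thm}

\subsection{Cell-Based Estimator $\hat\g_{cell}$}

Independence is not needed for consistency. Let $S=\{z_1,\dots,z_K\}$ consist of
atoms of $Z$. For $k\le K$, center the values of $Y_j-\g X_j$ within the cell
$\{Z_j=z_k\}$, and let $\hat\varphi_{\g,k}$ be their empirical characteristic
function. Let $\mathcal C\subset\mathbb C^K$ be the closed set of vectors
$(a_kw_k)_{k\le K}$ with all $a_k\ge0$ and all $w_k$ in a common arc of size
$\tau$. Define
\[
\hat\g_{cell}\in\arg\min_{\g\in\Gamma}
\int\dist\big((\hat\varphi_{\g,k}(t))_{k\le K},\,\mathcal C\big)\,d\Phi(t).
\]

\begin{thm}[Consistency of $\hat\g_{cell}$]\label{thm:cell}
If Assumptions \ref{a:mean} and \ref{a:phase} hold and $X$ is lattice relevant,
then $\hat\g_{cell}\pto\g_0$.
\end{thm}

\section{Extension: Nonparametric Regressions}\label{sec:ext}

For nonlinear regressions, \citet{GW} obtain local identification within a
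parametric family. If the arc in Assumption \ref{a:phase} is centered at $1$, our
argument applies at each $z$ separately. It then gives a global and nonparametric
result, in which the treatment effect may vary freely with $Z$.

\begin{thm}\label{thm:np}
Let $Y=f_0(Z,X)+\e$, with $X$ binary and $0<p_0(Z)<1$. Suppose that
$\E[\e\mid Z]=0$ and that, for almost every $z$,
\begin{equation}\label{eq:cone}
\operatorname{Re}\varphi(t,z)>\tfrac12|\varphi(t,z)|\qquad\text{for all }t.
\end{equation}
Then $f_0$ is, up to null sets, the only function whose residual has these two
properties.
\end{thm}

Condition \eqref{eq:cone} holds in Example \ref{ex:err} when $\eta_1=0$ and
$\delta\le0.46$.

\section{Conclusion}\label{sec:con}

Identification with included instruments can come from nonlinearity of the first
stage or from discreteness of the endogenous regressor. The second source leaves
the direct effect and the selection mechanism unrestricted, and needs a bound on
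the phase of the error. Our distribution theory is pointwise and assumes
independent errors. Uniform inference, and convergence rates under the phase bound
alone, remain open.

\appendix
\section{Proofs}

Throughout, $C$ is a finite constant that may change from line to line.

\subsection{Proof of Theorem \ref{thm:id}(a)}

\begin{proof}
Let $(g,\g)$ be compatible, with error $\tilde\e$, conditional characteristic
function $\tilde\varphi$ and arcs $\tilde A_t$. Put $c=\g_0-\g$, so that
$\tilde\e-\e=(g_0-g)(Z)+c'X$. Taking conditional means gives $c'p_0=g-g_0\in\cG$
and $\tilde\e=\e+c'U$.

Fix $t$. Since $\E[|e^{itc'U}-\chi_c(t,Z)|^2\mid Z]=1-|\chi_c(t,Z)|^2$, we have
$e^{itc'U}=\chi_c(t,Z)$ almost surely on $\{|\chi_c(t,Z)|=1\}$. On that event,
\begin{equation}\label{eq:rot}
\tilde\varphi(t,Z)=\chi_c(t,Z)\,\varphi(t,Z).
\end{equation}
If also $Z\in S$, then $\chi_c(t,Z)$ lies in
$\{\tilde w/w:\tilde w\in\tilde A_t,\ w\in A_t\}$, which is an arc of size
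$2\tau$. As $t$ was arbitrary, $c'X$ is not lattice relevant. Assumption
\ref{a:rank} now gives $c=0$, and hence $g=g_0$.
\end{proof}

\subsection{A Positivity Lemma}

Write $\check m(x)=(2\pi)^{-1}\int e^{-itx}m(t)\,dt$ and $q(x)=(1+|x|)^{-4}$. A
function $m$ is Hermitian if $m(-t)=\overline{m(t)}$. The first step below is a
localization at the origin, as in the usual proof of Wiener's lemma.

\begin{lem}\label{l:pos}
Let $\mathcal M$ be a family of Hermitian $C^4$ functions with $m(0)=1/2$. Suppose
that their derivatives of orders $0,\dots,4$ are bounded on each compact set,
uniformly over $\mathcal M$. Then there is an even, continuous and strictly
positive function $F$ with $F(0)=1$ such that, for each $m\in\mathcal M$, the
function $mF$ is integrable and is the Fourier transform of a function lying
between $0$ and $Cq$.
\end{lem}

\begin{proof}
We use two elementary bounds. First, $q*q\le Cq$. Second, for compactly supported
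$a\in C^4$, integration by parts gives $|\check a|\le CN(a)q$, where
$N(a)=\int(|a|+|a^{(4)}|)$.

Let $v$ be the probability density proportional to $(\sin(x/4)/x)^4$, and let
$w=v*v$. The Fourier transform of $v$ is real and supported in $[-1,1]$. So the
transform $\Omega$ of $w$ is even, nonnegative and supported in $[-1,1]$. Also
$q/C\le w\le Cq$. The upper bound follows from $v\le Cq$. For the lower bound, $v$
is bounded away from zero on $[-2\pi,2\pi]$, and
$\int_{-2\pi}^{2\pi}v(x-y)\,dy\ge q(x)/C$ because the integral covers a full
period of $\sin^4(\cdot/4)$.

Let $\zeta:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$
outside $[-2,2]$. For $R\ge1$ and $m\in\mathcal M$, put
$a(t)=(m(t/R)-\frac12)\zeta(t)$. Then $N(a)\le C/R$, uniformly in $m$. The
function $m(t/R)\Omega(t)=(\frac12+a(t))\Omega(t)$ has the real inverse transform
$w/2+\check a*w$, and $|\check a*w|\le Cw/R$. Fix $R$ so large that this bound is
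at most $w/4$. After rescaling, there is $c_0>0$ such that the inverse transform
of $m(t)\Omega(Rt)$ lies between $c_0q$ and $Cq$ for all $m\in\mathcal M$.

It remains to remove the zeros. Let $\zeta_k(t)=\zeta(t/k)$ for $k\ge1$. Since
$\sup_{m}N(m\zeta_k)<\infty$, we can choose $b_k\in(0,2^{-k})$ such that, for all
$m\in\mathcal M$,
\[
b_kN(m\zeta_k)\le2^{-k},\qquad b_k\,|(m\zeta_k)^{\vee}|\le2^{-k}c_0q .
\]
The function $F_0(t)=\Omega(Rt)+\sum_{k\ge1}b_k\zeta_k(t)$ is even, continuous and
strictly positive. Each $mF_0$ is integrable, and its inverse transform is real
and lies between $0$ and $Cq$. Take $F=F_0/F_0(0)$ and apply Fourier inversion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}(b)}

\begin{proof}
Write $V=c'U$ and $\chi_z(t)=\chi_c(t,z)$. By hypothesis, $c'p_0\in\cG$ and $c'X$
is not lattice relevant. It suffices to find a conditional distribution of $\e$
given $(X,Z)$ under which both $\e$ and $\e+V$ satisfy Assumptions \ref{a:mean}
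and \ref{a:phase}, because
\[
g_0(Z)+X'\g_0+\e=(g_0+c'p_0)(Z)+X'(\g_0-c)+(\e+V).
\]
For $z\notin S$, and on the null sets discarded below, take $\e$ to be standard
normal and independent of $X$.

\medskip\noindent\emph{Step 1: the phases.}
The set $L=(0,\infty)\cap\bigcup_{j\ge1}L_j$ has finitely many points in each
bounded interval. For each $\ell\in L$, the failure of lattice relevance provides
an arc of size $2\tau$. Write its center as $e^{i\vartheta_\ell}$, with
$|\vartheta_\ell|\le\pi$. After discarding one null set, the following holds for
all $\ell\in L$ and $z\in S$ with $|\chi_z(\ell)|=1$:
\[
\chi_z(\ell)=e^{i(\vartheta_\ell+\theta_\ell(z))},\qquad
|\theta_\ell(z)|\le2\pi\tau<\pi .
\]
Set $\theta_\ell(z)=0$ if $|\chi_z(\ell)|<1$. Each $\theta_\ell$ is measurable.
For $z\in S_0$, the number $\vartheta_\ell+\theta_\ell(z)$ is a multiple of $2\pi$
with absolute value below $2\pi$, so it is zero.

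Choose smooth functions $\zeta_\ell:\R\to[0,1]$ with disjoint compact supports,
such that $\zeta_\ell=1$ near $\ell$ and $\zeta_\ell$ is supported in
$(0,\infty)\cap(\ell-1,\ell+1)$. Define the odd functions
\[
\vartheta(t)=\sum_{\ell\in L}\vartheta_\ell\{\zeta_\ell(t)-\zeta_\ell(-t)\},
\qquad
\theta(t,z)=\sum_{\ell\in L}\theta_\ell(z)\{\zeta_\ell(t)-\zeta_\ell(-t)\},
\]
and put
\[
\psi_z(t)=e^{-i\theta(t,z)/2},\qquad
\tilde\psi_z(t)=e^{i\vartheta(t)+i\theta(t,z)/2}.
\]
These functions are Hermitian, and their derivatives are bounded on compact sets
uniformly in $z$. They have three further properties.
\begin{enumerate}
\item[(i)] $\psi_z(t)$ and $\tilde\psi_z(t)$ lie in the arcs of size $\tau$
centered at $1$ and at $e^{i\vartheta(t)}$, respectively.
\item[(ii)] Both equal $1$ near $0$, and both are constant near each point of
$\bigcup_jL_j$, on neighborhoods that do not depend on $z$.
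\item[(iii)] If $z\in S_j$ with $j\ge1$, then $\tilde\psi_z=\psi_z\chi_z$ on
$L_j$. If $z\in S_0$, then $\tilde\psi_z=\psi_z$ everywhere.
\end{enumerate}

\noindent\emph{Step 2: solving the linear system.}
For $z\in S_0$, put $a_z=b_z=\psi_z/2$. For $z\in S_j$ with $j\ge1$, and
$t\notin L_j$, put
\[
a_z=\frac{\tilde\psi_z-\psi_z\chi_z}{1-|\chi_z|^2},\qquad
b_z=\psi_z-a_z\overline{\chi_z}.
\]
In both cases,
\begin{equation}\label{eq:solve}
a_z\overline{\chi_z}+b_z=\psi_z,\qquad a_z+b_z\chi_z=\tilde\psi_z .
\end{equation}

We show that $a_z$ extends smoothly across $L_j$. Since $\E[V\mid Z]=0$, Taylor's
formula gives $1-\chi_z(s)=s^2A_z(s)$, where
\[
A_z(s)=\E\Big[V^2\int_0^1(1-y)e^{iysV}dy\ \Big|\ Z=z\Big].
\]
The sixth-moment bound implies that $A_z$ and its first four derivatives are
uniformly bounded. Also $1-|\chi_z(s)|^2=s^2B_z(s)$, where
$B_z=2\operatorname{Re}A_z-s^2|A_z|^2$. By Condition \ref{c:reg},
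$B_z\ge\kappa_1$ on a neighborhood of $0$ that does not depend on $z$. For
$\ell\in L_j$ we have $\chi_z(\ell+s)=\chi_z(\ell)\chi_z(s)$. Hence (ii) and (iii)
give, for small $s\neq0$,
\[
a_z(\ell+s)=\tilde\psi_z(\ell)\,\frac{1-\chi_z(s)}{1-|\chi_z(s)|^2}
=\tilde\psi_z(\ell)\,\frac{A_z(s)}{B_z(s)} .
\]
This defines a $C^4$ extension with uniform bounds, and $a_z(0)=b_z(0)=1/2$. On a
compact set away from $L_j$, the denominator $1-|\chi_z|^2$ is uniformly bounded
below by Condition \ref{c:reg}. So \eqref{eq:solve} holds for all $t$, and
$\mathcal M=\{a_z,b_z:z\in S\}$ meets the hypotheses of Lemma \ref{l:pos}.

\medskip\noindent\emph{Step 3: the distribution.}
Take $F$ from Lemma \ref{l:pos}, and let $f_{1,z}$ and $f_{2,z}$ be the inverse
transforms of $a_zF$ and $b_zF$. They are jointly measurable in $z$ and their
argument, they lie between $0$ and $Cq$, and each integrates to $1/2$. Given
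$(X,Z)$ with $Z\in S$, let $\e$ have density
\[
x\mapsto f_{1,Z}(x+V)+f_{2,Z}(x).
\]
Then $\e$ is integrable, and \eqref{eq:sys} and \eqref{eq:solve} give
\[
\E[e^{it\e}\mid Z=z]=F(t)\psi_z(t),\qquad
\E[e^{it(\e+V)}\mid Z=z]=F(t)\tilde\psi_z(t).
\]
Both functions are real near $t=0$, so both errors have conditional mean zero.
Since $F>0$, property (i) gives Assumption \ref{a:phase} for both. If $\tau=0$,
then $\theta\equiv0$, and neither function depends on $z\in S$.
\end{proof}

\subsection{Proof of Lemma \ref{l:int}}

\begin{proof}
For an integer $k$, we have $\chi_c(-2\pi k/c,Z)=e^{2\pi ikp_0(Z)}$, which has
modulus one. A closed arc that contains this variable almost surely on
$\{Z\in S\}$ contains $\mathcal P_k=\{w^k:w\in\mathcal P\}$.

(a) We use the following fact:
\begin{equation}\label{eq:third}
\text{if }x\notin\Z,\text{ then }\dist(kx,\Z)\ge1/3\text{ for some integer }k\ge1.
\end{equation}
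To prove it, let $d=\dist(x,\Z)\in(0,1/2]$. The least $k$ with $kd\ge1/3$ has
$kd<2/3$, and $\dist(kx,\Z)=\dist(kd,\Z)$. Now apply \eqref{eq:third} with
$e^{2\pi ix}$ equal to the ratio of two distinct points of $\mathcal P$. For the
resulting $k$, no arc of size below $1/3$ contains $\mathcal P_k$.

(b) A theorem of \citet{Gla} states that if $\mathcal P$ is an infinite subset of
the circle and $\delta>0$, then $\mathcal P_k$ is $\delta$-dense in the circle for
some integer $k$. For small $\delta$, such a set is not contained in any arc of
size $2\tau<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zero}}

\begin{proof}
(a)$\Rightarrow$(b). At $t=2\pi k/c$ we have
$\E[e^{it(\e+cU)}\mid Z]=e^{-2\pi ikp_0(Z)}\varphi(t)$. For $k\ne0$ the first
factor is not constant, since $p_0(Z)$ has infinite support in $[0,1]$. Thus
$\varphi(t)=0$.

(b)$\Rightarrow$(c). Neither statement depends on the sign of $c$, so let $c>0$.
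By (b), all nonconstant Fourier coefficients of the periodic function
$\sum_{k\in\Z}f(x+kc)$ vanish. It therefore equals $1/c$ almost everywhere, which
means that
\[
c\sum_{k\ge0}f(x-kc)=1-c\sum_{k\ge1}f(x+kc)\qquad\text{for almost every }x.
\]
Let $x_0$ be a mode of $f$. The left side is nondecreasing on $(-\infty,x_0)$ and
tends to $0$ at $-\infty$. The right side is nondecreasing on $(x_0-c,\infty)$ and
tends to $1$ at $+\infty$. These intervals overlap, so both sides agree almost
everywhere with a distribution function $H$. Then $f(x)=\{H(x)-H(x-c)\}/c$ almost
everywhere, and this is the density of $\eta+cW$ with $\eta\sim H$.

(c)$\Rightarrow$(a). Take $\eta,W,Z$ independent, and set $\e=\eta+cW$ and
$X=\ind\{W<p_0(Z)\}$. Then $W+U$ is almost surely the fractional part of
$W-p_0(Z)$, which is uniform given $(\eta,Z)$. So $\e+cU=\eta+c(W+U)$ has density
$f$ given $Z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:an}}

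\begin{proof}
Write $c=\g-\g_0$, $\varphi_\g(t)=\E e^{it\e(\g)}$ and $G(\g)=\E[e^{it\e(\g)}D]$.
Stochastic orders for functions of $(t,s)$ refer to $\norm{\cdot}$, and are uniform
over $\g\in\Gamma$.

\medskip\noindent\emph{Step 1: the population criterion.}
For $0\le\ell<r$, the variable $\E[U^\ell e^{it\e}\mid Z]$ is nonrandom, by the
definition of $r$ and the independence of $\e$ and $Z$. Taylor's formula and the
conditional moment bounds then give
\begin{equation}\label{eq:tay}
\big|\E[e^{it\e(\g)}\mid Z]-\varphi_\g(t)\big|\le C|tc|^r,\qquad
\norm{G(\g)-c^rG_r}\le C|c|^{r+1}.
\end{equation}
Independence also gives
$\E[U^re^{it\e}D]=\E[(U^r-\E[U^r\mid\e])e^{it\e+is'Z}]$. By uniqueness of Fourier
transforms, this continuous function is not identically zero, so $G_r\ne0$. The
map $G$ is continuous, and by Assumption \ref{a:ind}(b) it vanishes only at
$\g_0$. By compactness, there is $\kappa>0$ such that
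\begin{equation}\label{eq:sep}
\norm{G(\g)}\ge\kappa|c|^r\qquad\text{on }\Gamma.
\end{equation}

\noindent\emph{Step 2: a maximal inequality.}
Let $T_j(\g)$ be i.i.d.\ random elements of $L^2(\nu)$ that are continuously
differentiable in $\g$, with $\E\norm{T(\g)}^2$ and $\E\norm{\partial_\g T(\g)}^2$
at most $M^2$ on $\Gamma$. Then $\E\norm{(\Pn-\E)T(\g_0)}\le Mn^{-1/2}$.
Integrating the same bound for the derivative over an interval $I\ni\g_0$ gives
\begin{equation}\label{eq:max}
\E\sup_{\g\in I}\norm{(\Pn-\E)\{T(\g)-T(\g_0)\}}\le M|I|\,n^{-1/2}.
\end{equation}

\noindent\emph{Step 3: expansion of $\hat G$.}
Let $\Delta_j=|\hat h_j-h_0(Z_j)|+|\hat p_j-p_0(Z_j)|$ and
$d_j(\g)=\e_j(\g)-\hat\e_j(\g)$. Given the other half of the sample, $d_j(\g)$ is a
function of $Z_j$, and $|d_j|+|\partial_\g d_j|\le C\Delta_j$. Let
$a_n=o_p(n^{-1/4})$ be the sum of the four $L^2$ errors in Assumption
\ref{a:rate}. The conditional Markov inequality gives
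$\Pn\Delta^2=o_p(n^{-1/2})$. Put
\[
w_j(\g)=e^{it\e_j(\g)}-\varphi_\g-it\varphi_\g\e_j(\g),
\]
and let $\hat w_j(\g)$ be the same expression with $\hat\e_j(\g)$ in place of
$\e_j(\g)$. Since $\hat D_j=D_j-\Pn D$,
\[
\hat G(\g)=\Pn[\hat wD]-(\Pn\hat w)(\Pn D)
-it(\hat\varphi_\g-\varphi_\g)\,\Pn[\hat\e(\g)\hat D].
\]
We have $\Pn D=O_p(n^{-1/2})$. Each of $\Pn\hat w$,
$(1+|t|)(\hat\varphi_\g-\varphi_\g)$ and $\Pn[\hat\e(\g)\hat D]$ is
$O_p(n^{-1/2}+\Pn\Delta)=o_p(n^{-1/4})$. To see this, replace $\hat\e(\g)$ by
$\e(\g)$ at a cost of order $\Pn\Delta$, and use Step 2 and $\E[\e(\g)\mid Z]=0$.
In each of the two products above, one factor depends only on $t$ and the other
only on $s$, so the norms multiply. Hence
$\hat G(\g)=\Pn[\hat wD]+o_p(n^{-1/2})$.

Next,
\[
\big|\hat w_j-w_j+itd_j(e^{it\e_j(\g)}-\varphi_\g)\big|\le t^2d_j^2/2,
\]
and the right side averages to $o_p(n^{-1/2})$. Apply Step 2 to
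$T_j=td_j(e^{it\e_j(\g)}-\varphi_\g)D_j$ on each half, conditionally on the other
half. As $\E[U^2\mid Z]$ is bounded, we can take $M=Ca_n$. So the centered average
of the $T_j$ is $o_p(n^{-1/2})$. By \eqref{eq:tay}, their conditional mean has norm
at most $Ca_n|c|^r$. Finally, $\E[wD]=G(\g)$. We conclude that
\begin{equation}\label{eq:exp}
\norm{\hat G(\g)-G(\g)-(\Pn-\E)[w(\g)D]}\le o_p(n^{-1/2})+o_p(1)|c|^r .
\end{equation}
By Step 2, $(\Pn-\E)[w(\g)D]=O_p(n^{-1/2})$.

\medskip\noindent\emph{Step 4: rate and limit distribution.}
Let $\hat c=\hat\g-\g_0$. Since
$\norm{\hat G(\hat\g)}\le\norm{\hat G(\g_0)}=O_p(n^{-1/2})$, it follows from
\eqref{eq:sep} and \eqref{eq:exp} that
$(\kappa-o_p(1))|\hat c|^r\le O_p(n^{-1/2})$. This proves the rate.

Now let $r=1$; we argue as in \citet{PP}. Note that $w(\g_0)D=\xi$ and $\E\xi=0$.
For any random $c_n=O_p(n^{-1/2})$, equations \eqref{eq:tay} and \eqref{eq:exp},
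together with \eqref{eq:max} on $I=[\g_0-n^{-1/4},\g_0+n^{-1/4}]$, give
\[
\hat G(\g_0+c_n)=\Pn\xi+c_nG_1+o_p(n^{-1/2}).
\]
Let $c^*=-\langle G_1,\Pn\xi\rangle/\norm{G_1}^2$. With probability tending to
one, $\g_0+c^*\in\Gamma$. Comparing the criterion at $\hat c$ and at $c^*$ yields
\[
(\hat c-c^*)^2\norm{G_1}^2
=\norm{\Pn\xi+\hat cG_1}^2-\norm{\Pn\xi+c^*G_1}^2\le o_p(n^{-1}).
\]
The central limit theorem for $c^*$ gives the stated limit.

\medskip\noindent\emph{Step 5: the variance.}
Both $\Pn(\hat\e(\hat\g)-\e)^2$ and $\Pn(\hat U-U)^2$ are $o_p(1)$. With the law
of large numbers, this gives $\norm{\hat G_1-G_1}=o_p(1)$. Also
\[
|\hat\xi_j-\xi_j|\le C(1+|t|)\big\{|\hat\e_j(\hat\g)-\e_j|
+(1+|\e_j|)(|\hat\varphi_{\hat\g}-\varphi|+|\Pn D|)\big\},
\]
so $\Pn\norm{\hat\xi-\xi}^2=o_p(1)$. Hence $\hat V\pto V_0$.

Write $\langle G_1,\xi\rangle=\Lambda(\e,Z)$, where $\Lambda$ is continuously
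differentiable in its first argument. Because $\E[U\mid Z]=0$,
\[
\E[U\,\partial_\e\Lambda(\e,Z)]
=\big\langle G_1,\ it\,\E[U(e^{it\e}-\varphi)D]\big\rangle=-\norm{G_1}^2\ne0 .
\]
If $V_0=0$, then by independence and continuity $\Lambda(\cdot,z)$ vanishes on the
support of $\e$ for almost every $z$. If $\e$ has no atoms, that support has no
isolated points. Then $\partial_\e\Lambda(\e,Z)=0$ almost surely, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

\begin{proof}
We use the standard Hermite comparison of Gaussian mixtures with matching moments;
see, for example, \citet{WY}. Under $P_0$, $\E[U^\ell\mid\e,Z]=\E[U^\ell\mid Z]$.
If $r=2$, set $v=0$. If $r=3$, let $v\le1/4$ be the constant $\E[U^2\mid Z]$. With
$N\sim\mathcal N(0,v)$, we then have $\E[U^\ell\mid Z]=\E N^\ell$ for $\ell<r$.

Let $\phi$ be the standard normal density, and let $0<c\le1/2$. Under $P_0$, the
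variable $\e'=\e-cU$ has conditional density $f_z(x)=\E[\phi(x+cU)\mid Z=z]$. Let
$\bar f(x)=\E\phi(x+cN)$, which is the $\mathcal N(0,1+c^2v)$ density, and define
$P_c$ by
\[
\frac{dP_c}{dP_0}=\frac{\bar f(\e')}{f_Z(\e')}.
\]
Under $P_c$, the distribution of $Z$ is unchanged, $\e'$ is normal and independent
of $Z$, and $Y=(g_0-cp_0)(Z)+(\g_0+c)X+\e'$.

We have $\bar f\ge\phi/2$ and
$\phi(x+y)=\phi(x)\sum_{\ell\ge0}(-y)^\ell H_\ell(x)/\ell!$. Here the Hermite
polynomials $H_\ell$ are orthogonal under $\phi$, with $\int H_\ell^2\phi=\ell!$.
Therefore
\[
\int\Big(\frac{dP_0}{dP_c}\Big)^2dP_c-1
=\E\int\frac{(f_Z-\bar f)^2}{\bar f}
\le2\sum_{\ell\ge r}\frac{c^{2\ell}}{\ell!}\,
\E\big(\E[U^\ell\mid Z]-\E N^\ell\big)^2\le Cc^{2r},
\]
using $|U|\le1$ and $(\E N^\ell)^2\le\ell!$. In particular, the first stage under
$P_c$ converges to $p_0$ in $L^1$ as $c\to0$, so it is nonconstant for small $c$.
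It lies in $(0,1)$ because $P_c$ and $P_0$ are equivalent. By \eqref{eq:key}, $P_c$
satisfies Assumption \ref{a:ind} for small $c$.

Take $c_n=n^{-1/(2r)}$ and $Q_n=P_{c_n}$. By the Cauchy--Schwarz inequality,
$P_0^{\otimes n}(A)^2\le e^{C}Q_n^{\otimes n}(A)$ for every event $A$. For an
estimator $\tilde\g$, let $A=\{|\tilde\g-\g_0|<c_n/2\}$. If the error of
$\tilde\g$ is $o_p(c_n)$ under $Q_n$, then $Q_n^{\otimes n}(A)\to0$. Hence
$P_0^{\otimes n}(A)\to0$, and the error is not $o_p(c_n)$ under $P_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cell}}

\begin{proof}
Let $\hat M(\g)$ be the sample criterion, and let $M(\g)$ be its analogue with
$\varphi_{\g,k}(t)=\E[e^{it\e(\g)}\mid Z=z_k]$. The distance to $\mathcal C$ is
$1$-Lipschitz. The law of large numbers and bounded convergence give
$\hat M(\g)\pto M(\g)$ for each $\g$. Both criteria are Lipschitz in $\g$, with
constants that are $O_p(1)$, so the convergence is uniform on $\Gamma$.

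Assumption \ref{a:phase} gives $M(\g_0)=0$. Suppose that $M(\g)=0$, and let
$c=\g_0-\g$. By continuity, $(\varphi_{\g,k}(t))_k\in\mathcal C$ for every $t$. In
each cell with $|\chi_c(t,z_k)|=1$, equation \eqref{eq:rot} gives
$\varphi_{\g,k}(t)=\chi_c(t,z_k)\varphi(t,z_k)\ne0$. So these values of $\chi_c$
lie in an arc of size $2\tau$, and $cX$ is not lattice relevant. Since
$\chi_c(t,z)=\chi_1(ct,z)$, this forces $c=0$. Thus $\g_0$ is the unique minimizer
of the continuous function $M$ on $\Gamma$, and consistency follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}

\begin{proof}
Let $\tilde\e=Y-f(Z,X)$ have the same two properties. Since $X$ is binary and both
errors have conditional mean zero, $\tilde\e=\e+c(Z)U$ for some function $c$. Take
$z$ outside the relevant null sets, and suppose that $c(z)\ne0$. By
\eqref{eq:third}, there is $k$ with $\dist(kp_0(z),\Z)\ge1/3$. At
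$t=-2\pi k/c(z)$,
\[
\tilde\varphi(t,z)/\varphi(t,z)=e^{2\pi ikp_0(z)} .
\]
By \eqref{eq:cone}, the left side has principal argument in $(-2\pi/3,2\pi/3)$.
The right side does not. Hence $c(Z)=0$ almost surely, and $f(Z,X)=f_0(Z,X)$
almost surely.
\end{proof}

\end{document}
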